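# FENCE: An Approximation Scheme for Free-Order UAV Altitude Scheduling over Rectangular Ranges, and the Complexity of Joint Speed Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncrewed aerial vehicle (UAV) collecting data from $n$ ground nodes (GNs) along a line can save energy by scheduling its altitude and speed. The exact algorithm ASSUME serves the GNs in the order of their locations. This paper lets the UAV choose the order. For transmission ranges that are rectangles in the distance-altitude plane, we prove that minimizing the total altitude change of a forward route meeting every range is strongly NP-hard. We also give FENCE, a deterministic $(1+\varepsilon)$-approximation algorithm for this problem that runs in $n^{O(1/\varepsilon)}$ time. These theorems settle the approximability of the traveling salesman problem with time windows on a line at unbounded speed, where the best published ratio known to us is $O(\log n)$. We then add speed scheduling under a fixed convex power curve. With rectangular ranges and unbounded altitudes, the joint problem is APX-hard and has a constant-factor approximation. The factor is below 2.07 for the measured curve used by ASSUME. With ASSUME's balloon-shaped ranges, a fixed finite set of altitudes, and interruptible uploads, the joint problem has a polynomial-time approximation scheme.**

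***Index Terms*—Uncrewed aerial vehicle, altitude scheduling, speed scheduling, time windows, approximation scheme, hardness of approximation.**

## I. Introduction

Power lines, roads, and pipelines are often monitored by ground nodes (GNs) whose data are picked up by a passing UAV. Huang, Shan, Luo, Xiong, and Wu [1] model such a mission with three ingredients. Flight power is a convex function of speed, every meter of altitude change costs energy, and the stretch of line over which a GN can be heard depends on altitude. Their algorithm ASSUME optimizes speed and altitude over an altitude grid, under the premise that GNs upload one after another in the order of their locations.

This premise restricts the schedule when GNs are heterogeneous. A GN with a wide range could upload in all the gaps between its narrow neighbors, but location order confines it to one gap. The effect on altitude can be larger. Suppose that $n$ GNs are audible over the same stretch, alternately at altitude 1 only and at altitude 2 only. Location order needs $n-1$ altitude changes, whereas one is enough.

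We therefore ask how well the mission can be planned when the service order is free. Three challenges arise.

1) *The past has no short summary.* The GNs already served at a given position depend on when the UAV last visited each altitude. The natural left-to-right dynamic program has exponentially many states.

2) *Independent subproblems are expensive.* A vertical sweep serves every GN whose range it crosses, which separates the left of the mission from the right. Sweeping at every level of a divide-and-conquer recursion may multiply the cost by a logarithmic factor.

3) *Speed links distant parts of the route.* An upload made in flight at one place can save hovering far away.

We study two families of ranges. *Boxes* are axis-parallel rectangles, which describe a GN with a horizontal window, a floor imposed by obstacles, and a ceiling imposed by path loss. *Balloons* are the ranges used in [1]. The contributions are as follows.

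- For boxes, FENCE finds a forward route whose total altitude change is within $1+\varepsilon$ of the minimum, in $n^{O(1/\varepsilon)}$ time (Theorem 1). This is our main result. It gives polynomial-time approximation schemes (PTASs) for two problems on a line with one server of unbounded speed: the traveling salesman problem (TSP) with time windows, and offline service with delay (Corollary 1).
- The same problem is strongly NP-hard, even for boxes of height zero (Theorem 2).
- For boxes at unbounded altitudes and every fixed convex power curve, joint altitude and speed scheduling has a constant-factor approximation and is APX-hard (Theorems 3 and 4). The coupling emphasized in [1] is thus a provable obstacle: altitude alone has a PTAS, speeds on a given route form a convex program, and the combination has no PTAS unless P = NP.
- For balloons, a fixed power curve, a fixed finite set of altitudes, and interruptible uploads, the joint problem has a PTAS (Theorem 5).

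Section II reviews related work, and Section III defines the problems. Section IV treats altitude scheduling. Sections V and VI treat the joint problem for boxes and for balloons. Section VII concludes.

## II. Related Work

### A. UAV Scheduling Along a Line

Gong et al. [2] minimize flight time over a line of sensors. Shan et al. [3] minimize energy at one altitude, and [1] adds altitude to that model. These works serve GNs in line order. At one altitude, with interruptible uploads, exchanging the roles of time and position turns the problem into the speed scaling problem of Yao, Demers, and Shenker [4]. Zeng et al. [5] study more general trajectories, including a protocol that communicates only while hovering, without an approximation guarantee.

### B. Routing With Time Windows

Read horizontal position as time and altitude as position on a line. A box of height zero is then a site with a time window. The slope of the route is unlimited, so altitude scheduling becomes the TSP with time windows on a line at unbounded speed.

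Gao, Jia, Mitchell, and Zhao [6] give an $O(\log n)$-approximation for unbounded speed in general metrics. On a line they match the optimal length if every window may be stretched by an $\varepsilon$ fraction, with a running-time exponent that grows with the logarithm of the longest window. Tsitsiklis [7] proves hardness on a line at bounded speed, where feasibility is already hard. At unbounded speed every instance is feasible, and we know of no earlier hardness proof on a line. Service with delay [8] replaces windows by waiting costs and has an online algorithm with a logarithmic ratio on a line [9].

**TABLE I. Comparison with the closest work**

| Problem | Earlier result | This paper |
|---|---|---|
| Time-window TSP on a line, unbounded speed | $O(\log n)$-approximation [6] | PTAS, strongly NP-hard |
| Joint scheduling, boxes, unbounded altitudes | None known to us for free order | Constant factor, APX-hard |
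| Joint scheduling, balloons, altitude grid | Exact for location order [1] | PTAS for free order, with a fixed grid and interruptible uploads |

### C. Geometric Approximation Techniques

We borrow from Mitchell's guillotine method [10] the idea of charging a cut to $m$ pieces of the solution on each side. Horizontal fences come from work on independent sets of rectangles [11], [12]. In particular, our way of keeping cells simple adapts the line-partitioning lemma of Gálvez et al. [12]. Here a fence may cross the route a bounded number of times, and every vertical cut must be attached to the route so that it can be flown. Ghaseminia and Salavatipour [13] give a PTAS for Euclidean tours of parallel segments of similar length. Our routes are monotone, and our ranges have arbitrary widths and heights.

Visibility representations were used in a related hardness proof in [14], and rectangles spanning two parallel diagonals in [15]. Section VI uses the shifting idea of [16].

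## III. System Model and Problem Formulation

### A. Flight and Energy Model

The UAV flies from $x=0$ to $x=L>0$ in a vertical plane with coordinates $(x,h)$. A *route* consists of finitely many forward level stretches and vertical moves. Its first and last altitudes are free. Its *vertical length* $V$ is its total ascent plus descent.

A *schedule* divides the level stretches into finitely many pieces and gives each a speed in $(0,v_{\max}]$. It also adds finitely many periods of hovering, possibly partway through a vertical move. As in the ASSUME recurrence, vertical motion is charged by distance and provides no upload time. The energy is

$$E=\eta V+\int p(v(t))\,dt. \tag{1}$$

The coefficient $\eta>0$ and the power curve $p$ are fixed. The curve is positive, convex, and Lipschitz on $[0,v_{\max}]$. Let $e^*=\min_v p(v)/v$, and let $v^*$ be the smallest speed attaining this minimum. We treat these constants as known.

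### B. Transmission Ranges

GN $g_i$, for $1\le i\le n$, has a range in the strip $0\le x\le L$ and needs upload time $\tau_i>0$. The UAV receives from one GN at a time, and only while inside its range. Input numbers are rational.

A *box* is a range $[s_i,f_i]\times[\underline h_i,\overline h_i]$, possibly a segment or a point. We call $\underline h_i$ its floor and $\overline h_i$ its ceiling. Balloons are defined in Section VI.

### C. Problem Formulation

**Definition 1 (Joint problem).** Find a schedule and upload times that give every $g_i$ a total time $\tau_i$ and minimize (1). GNs may be served in any order, and uploads may be interrupted.

**Definition 2 (Altitude problem).** Given boxes with penalties $\pi_i\in[0,\infty]$, find a route that minimizes $V$ plus the penalties of the boxes it misses.

When all penalties are infinite, the altitude problem is exactly energy minimization for a UAV that receives only while hovering. Such a UAV cruises at $v^*$ and spends $\eta V+e^*L+p(0)\sum_i\tau_i$.

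## IV. Solution to the Altitude Problem

We encode a route as a binary array and cut the array into single rows. Horizontal cuts will be cheap to describe, and vertical cuts will be cheap to fly.

### A. The Route as a Binary Array

Let $y_0<\dots<y_R$ be the distinct floors and ceilings, called *levels*. The case $R=0$ is trivial. Row $r$ lies between $y_{r-1}$ and $y_r$ and has height $w_r=y_r-y_{r-1}$. For each distinct value of $s_i$, create $2n^2$ consecutive columns at that position. This gives positions $x_1\le\dots\le x_N$, with $N\le 2n^3$.

A *profile* is a sequence of levels $h_1,\dots,h_N$. It describes a route through the points $(x_c,h_c)$ that is monotone in altitude between consecutive points. Label square $(r,c)$ with 1 if $h_c\ge y_r$, and with 0 otherwise. A labeling comes from a profile exactly when no 1 lies above a 0.

A *change* is a pair of horizontally adjacent squares with different labels. If row $r$ has $k_r$ changes, then

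$$V=\sum_r w_rk_r. \tag{2}$$

Let $C_i$ be the interval of columns with $x_c\in[s_i,f_i]$. Box $i$ makes two *requests*, each with penalty $\pi_i$:

- In the row just below its floor, some column of $C_i$ must have label 1.
- In the row just above its ceiling, some column of $C_i$ must have label 0.

A request is omitted if its row does not exist. At most one of the two can fail. If neither fails, the route meets the box by continuity. The *cost* of a profile is (2) plus the penalties of its failed requests. Let OPT be the optimum of the altitude problem.

**Lemma 1.** Some profile of cost at most OPT has consecutive entries that are equal or are adjacent levels.

*Proof:* Take any route. Choose a meeting point in each box it meets, and list these points in route order. Move each point left to the largest $s_j$ among the boxes listed up to and including its own. The points stay in their boxes and in order.

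Next take a maximal consecutive group of points with a common altitude that is not a level. Move it up or down, whichever does not increase the total altitude change, until it reaches a level or joins a neighboring group. Repeat until all points are at levels.

The resulting route makes fewer than $2n^2$ moves between adjacent levels, so the columns can record them one at a time. Both requests of every listed box hold, and every other box has at most one failed request. □

### B. Cells, Walls, and Fences

A *cell* is a nonempty set of squares that occupies consecutive rows and meets each of them in an interval. If two consecutive rows of a cell start in different columns, the cell has a *left step* between them. The squares of one row that lie to the left of the entire other row form the *overhang* of that step. Right steps and their overhangs are defined symmetrically.

A *split* divides a cell into two cells. The horizontal sides of squares that separate the two are its *seams*. The vertical sides that separate them must be absent or form one vertical segment, called the *wall*. The length of a wall is the total height of its rows.

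Fix a profile as in Lemma 1 and an integer $m\ge1$. Each seam will be assigned a *guard*, which is one of the two squares it separates. A *fence* is a horizontal run of seams whose guards form an interval of one row with at most $m+1$ changes. Any subrun of a fence is a fence.

An *anchor* of a wall is a seam of the same split with three properties. It touches an end of the wall. It lies at level $h_c$, where $c$ is its column. Its guard belongs to a change.

**Lemma 2.** The array can be split recursively into one-row cells, and guards can be chosen, so that:

(a) every cell has at most six steps;

(b) the seams on the boundary of any cell form at most 14 fences;

(c) every wall has an anchor;

(d) the total length of the walls is at most $V/m$.

*Proof:* We maintain (a) and two invariants for every cell.

- (I1) The sides of an overhang that face the other row of its step form a fence, guarded by the overhang itself.
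- (I2) The top side of the cell lies on the border of the array or consists of at most four fences. The same holds for the bottom side.

They hold for the whole array. Together with (a), they give (b), since $6+4+4=14$. Let $P$ be a cell with at least two rows. Until the last paragraph of the proof, changes are counted inside $P$.

*Choosing a row.* If $P$ has at most four steps, let $J$ be the set of all its rows. Otherwise it has three steps on one side, which we take to be the left side by symmetry. Call them $S_1,S_2,S_3$ from bottom to top, and let $J$ be the set of rows between $S_1$ and $S_3$.

For a row $r$, define $\alpha(r)=c$ if its $(m+1)$-th change from the left lies between columns $c$ and $c+1$. Set $\alpha(r)=N$ if there is no such change. Choose $a\in J$ maximizing $\alpha$.

If necessary, reflect the picture vertically and complement the labels, which leaves $\alpha$ unchanged. In the first case we thus arrange that $a$ is not the top row. In the second case we arrange that $a$ lies below $S_2$. In both cases $a+1\in J$.

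*Choosing a column.* If $\alpha(a)=N$, set $t=N$. Otherwise the profile moves between $y_{a-1}$ and $y_a$, in some direction, at columns $\alpha(a)$ and $\alpha(a)+1$. Let $t$ be the one of these two columns with $h_t=y_a$.

The *left part* of a row consists of its squares in columns at most $t$, and the *right part* consists of the others. The left part of row $a$ has at most $m+1$ changes. Classify each row as follows:

- It is *right-light* if its right part has fewer than $m$ changes.
- It is *left-light* if it is not right-light and its left part has fewer than $m$ changes.
- It is *heavy* otherwise.

No row of $J$ is left-light. Indeed, if $t=N$, every row is right-light. If $t<N$, every $r\in J$ has $\alpha(r)\le t$, so its left part has at least $m$ changes.

*The split.* Let $b$ be the first row of $P$ above $a$ that is not heavy. If there is none, let $b$ be one more than the top row of $P$. Let $P_1$ consist of the left parts of rows $a+1,\dots,b-1$. If row $b$ exists in $P$ and is right-light, add to $P_1$ all rows from $b$ upward. Let $P_2=P\setminus P_1$.

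If $b=a+1$, then $b\in J$ is right-light, so $P_1$ is nonempty in every case. Also, $P_2$ contains row $a$. Both sets are cells.

The wall runs between columns $t$ and $t+1$ through the heavy rows $a+1,\dots,b-1$. The seams lie on top of the left part of row $a$ and underneath the light part of row $b$. We take their guards from these two parts, so they form at most two fences.

A heavy row contains both columns $t$ and $t+1$. Hence, if the wall is nonempty, the top side of square $(a,t)$ is a seam. It is an anchor by the choice of $t$. This proves (c).

*The invariants.* Because heavy rows contain columns $t$ and $t+1$, each overhang of $P_1$ or $P_2$ is one of the following: part of an old overhang, the left part of row $a$, or the light part of row $b$. In the first case (I1) is inherited. In the other two cases the overhang has at most $m+1$ changes. Each of its sides facing the wall rows is either a new seam or a side of an old overhang, and in both cases it is guarded from inside. So (I1) holds.

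A top or bottom side of a new cell is either part of an old top or bottom side, or lies between two rows of $P$. In the latter case it consists of parts of at most two old overhang fences and two new fences. So (I2) holds.

*Counting steps.* The cell $P_1$ has at most one new step, a right step at the top of the wall. The cell $P_2$ has at most two, namely left steps at the ends of the wall. This proves (a) when $P$ has at most four steps.

Otherwise, $P_1$ loses $S_1$, which lies below row $a$. We claim that $P_2$ loses $S_2$ and $S_3$, both of which lie above row $a$. If $b$ is left-light, it lies above $J$, so both steps lie at heights spanned by the wall, ends included. There the wall replaces the old left boundary. In all other cases $P_2$ retains no old left step above row $a$. Thus neither cell has more steps than $P$.

*The length of the walls.* Only walls divide rows, and a wall leaves at least $m$ changes in each of the two pieces it creates. If $k\ge1$ walls pass through row $r$, each of its $k+1$ final pieces contains at least $m$ changes. Therefore $k\le k_r/m$. Multiplying by $w_r$ and using (2) gives (d). □

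### C. The FENCE Algorithm

The algorithm does not know the profile. It guesses one of three *tags* for each seam:

- The tag $\ge$ requires label 1 in the square below the seam.
- The tag $\le$ requires label 0 in the square above it.
- The tag $=$ requires both.

Each tag forbids a 1 above a 0 at that seam. The tag $=$ also certifies that the profile is at the level of the seam.

A *state* is a cell with at most six steps, together with tags on its horizontal boundary sides other than those on the border of the array. The tags must form at most $42(m+2)$ horizontal runs of equal tags.

**Algorithm 1: FENCE.**

1. Set $m=\lceil3/\varepsilon\rceil$. Process all states in increasing order of their number of squares.
2. For a state $Q$ within one row $r$, consider the labelings that obey its tags. Charge $w_r$ per change, plus the penalties of failed requests lying entirely in $Q$. Let $F(Q)$ be the least charge.
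3. For any other state $Q$, consider its splits into states $Q_1,Q_2$ that inherit its tags and agree on the new seams. If there is a wall, require a new seam tagged $=$ to touch one of its ends. Set
$$F(Q)=\min\{F(Q_1)+F(Q_2)+3\cdot(\text{wall length})\}.$$
4. Recover a labeling that attains $F$ for the whole array, and fly its profile.
5. For each wall, at the column of its seam tagged $=$, fly vertically to the other end of the wall and back.

**Theorem 1.** For boxes with arbitrary penalties and every $\varepsilon\in(0,1]$, FENCE returns a route of cost at most $(1+\varepsilon)\mathrm{OPT}$ using $n^{O(1/\varepsilon)}$ arithmetic operations.

*Proof:* Let $F^*$ be the value computed for the whole array.

We first show that the output costs at most $F^*$. Every interior horizontal side is a seam of exactly one split, and both adjacent one-row cells obey its tag. The recovered labeling is therefore a profile. Changes inside one-row cells are charged in Line 2. Changes across a wall cost at most its length, and its excursion costs twice its length. Line 3 pays for both.

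Suppose the output misses box $i$. Then one of its requests fails in the profile. If a wall separated two squares of that request, both columns beside the wall would belong to $C_i$. The excursion would cross the row of the request at a position in $[s_i,f_i]$ and so touch the floor or ceiling of the box, a contradiction. The request therefore lies in a single one-row cell, where its penalty is charged.

Next we bound $F^*$. Take the profile of Lemma 1 and the splits of Lemma 2. Tag anchors with $=$. Tag every other seam with $\ge$ if its guard has label 1, and with $\le$ otherwise. The profile obeys these tags.

The guards of a fence form at most $m+2$ runs of equal labels, and anchors occur only at the ends of these runs. A fence thus has at most $3(m+2)$ runs of equal tags. By Lemma 2(a) and (b), every cell is a state. By (c), every split is allowed. By (d),

$$F^*\le \mathrm{OPT}+3V/m\le(1+\varepsilon)\mathrm{OPT}.$$

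A state is specified by $O(m)$ indices, so there are $n^{O(m)}$ states. Line 3 can try all pairs of states. Line 2 is a shortest-path computation over maximal runs of equal labels, because a request fails exactly when it lies inside one run of the wrong label. □

**Corollary 1.** For one server of unbounded speed on a line, the following problems have a PTAS:

(i) minimizing the distance traveled while visiting every site within its time window;

(ii) minimizing distance plus total delay offline, for nonnegative, nondecreasing delay functions that can be evaluated in polynomial time.

*Proof:* For (i), use boxes of height zero with infinite penalties. A prescribed start or end is one more point box, placed before or after all the others.

For (ii), let $t_1<\dots<t_q$ be the release times. Advancing each move to the latest preceding release time postpones no service, so we may assume that service occurs only at these times. Consider a request released at $t_k$ with delay function $d$. Replace it by a mandatory window $[t_k,t_q]$ and by windows $[t_k,t_j]$ with penalties $d(t_{j+1})-d(t_j)$, for $k\le j<q$. The missed windows add up to its delay, less the constant $d(t_k)\ge0$. □

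### D. Exact Optimization Is Hard

Both hardness proofs in this paper use point boxes at distinct positions, called *checkpoints*. A route meets them from left to right. The part of the route between consecutive checkpoints is a *leg*. Let $V_0$ be the sum of the altitude differences between consecutive checkpoints.

A leg may leave the altitude interval of its checkpoints by a distance $d$, or backtrack by $d$ against its overall direction. In either case it contributes at least $2d$ to $V-V_0$.

**Theorem 2.** The altitude problem is strongly NP-hard, even when all boxes have height zero and all penalties are infinite. Hence so is the TSP with time windows on a line at unbounded speed.

*Proof:* Deciding whether a planar graph has a vertex cover of size at most $K$ is NP-complete [17]. Let the graph have $\nu\ge K$ vertices, none isolated, and $\mu$ edges.

By [18], one can draw it in polynomial time so that vertices are disjoint vertical bars and each edge is a horizontal segment meeting exactly the bars of its endpoints. Number the vertices from left to right and the edges from bottom to top, breaking ties arbitrarily. Let $\mathrm{lo}(w)$ and $\mathrm{hi}(w)$ be the smallest and largest edge numbers at vertex $w$. If edge $j$ joins $u$ and $v$, and $u<w<v$, then

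$$j<\mathrm{lo}(w)\quad\text{or}\quad j>\mathrm{hi}(w). \tag{3}$$

*Checkpoints.* Put $\theta=1/(\nu+1)$. For each vertex $w$ in turn, write $T_w=2\,\mathrm{hi}(w)+1$ and list the altitudes

$$2\mu+1,\ 2\mu,\ \dots,\ T_w,\quad 2\,\mathrm{lo}(w),\quad T_w-\theta,\quad 2\,\mathrm{lo}(w),\quad T_w,\ T_w+1,\ \dots,\ 2\mu+1.$$

Place checkpoints with these altitudes at positions $0,3,6,\dots$. The leg over $[3k,3k+3]$ has *early point* $3k+1$ and *late point* $3k+2$.

The checkpoint at $T_w-\theta$ is the *peak* of $w$. The four middle legs are, in order, the *entry leg*, two *peak legs*, and the *exit leg*. For $j>\mathrm{hi}(w)$, the two legs of $w$ between altitudes $2j$ and $2j+1$ are its *$j$-legs*.

*Locks.* Each vertex has two horizontal segments at altitude $T_w$. One runs from the late point of its entry leg to the position of its peak. The other runs from there to the early point of its exit leg.

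*Chains.* For an edge $j$ with endpoints $u<v$, list these legs from left to right: the exit leg of $u$, the $j$-legs of every $w$ with $u<w<v$ and $\mathrm{hi}(w)<j$, and the entry leg of $v$. Join each consecutive pair by a horizontal segment from the late point of the first to the early point of the second. Its altitude is $2j+1$ if the two legs belong to the same vertex, and $2j$ otherwise.

The construction has two properties.

- (P1) Consider a leg lying strictly between the end legs of a chain segment. Both its checkpoints are on the same side of the segment's altitude, at distance at least 1. This follows from (3) and the list of altitudes.
- (P2) To meet both a segment ending at its early point and a segment starting at its late point, a leg must backtrack by at least 1.

We claim that a cover of size at most $K$ exists if and only if some route meets all boxes with $V\le V_0+2K\theta$.

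Suppose $C$ is such a cover. Let each leg make its entire vertical move at its early or its late point. An early leg meets every segment ending at its early point, and a late leg meets every segment starting at its late point.

For $w\in C$, make the entry leg early and the exit leg late. Meet both locks by an excursion of height $\theta$ at the peak. For $w\notin C$, make the entry leg late and the exit leg early, which meets both locks. For each edge $j$, make its $j$-legs late if its left endpoint is in $C$, and early otherwise. Every segment is met, and $V=V_0+2|C|\theta$.

Conversely, take a feasible route with $V\le V_0+2K\theta<V_0+2$. No leg strays or backtracks by 1. Let $C$ contain the vertices $w$ for which a peak leg reaches $T_w$. Each contributes at least $2\theta$, so $|C|\le K$.

If $w\notin C$, its locks are met by its entry and exit legs. By (P2), those legs meet no chain segment that starts or ends in them. A chain with $k$ inner legs has $k+1$ segments. By (P1), each segment is met by one of its end legs, and by (P2) each inner leg accounts for at most one. The first or last leg of the chain must therefore meet one, so the edge has an endpoint in $C$.

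Multiplying altitudes by $\nu+1$ makes all numbers polynomially bounded integers. □

Consequently the altitude problem has no fully polynomial-time approximation scheme unless P = NP.

## V. The Joint Problem for Boxes

### A. A Constant-Factor Algorithm

Define

$$\rho=\max_{0\le v\le v_{\max}}\frac{p(0)+e^*v}{p(v)}.$$

Taking $v=v^*$ shows that $\rho>1$.

**Theorem 3.** For boxes and fixed $p$ and $\eta$, the joint problem has a polynomial-time $\rho$-approximation.

*Proof:* Run FENCE with infinite penalties and $\varepsilon\le\rho-1$. Cruise at $v^*$, and hover for time $\tau_i$ at a point of each box.

Consider any feasible schedule, with vertical length $V'$ and speed function $v(t)$. Our route has $V\le\rho V'$. That schedule lasts at least $\sum_i\tau_i$ and covers distance $L$, so

$$p(0)\sum_i\tau_i+e^*L\le\int\bigl(p(0)+e^*v(t)\bigr)\,dt\le\rho\int p(v(t))\,dt.$$

Adding $\eta V\le\rho\eta V'$ completes the proof. □

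The curve fitted in [1] is $p(v)=0.07v^3+0.0391v^2-13.196v+390.95$ on $[0,18]$. Here $e^*\le p(14)/14<29$. The cubic $2.07\,p(v)-390.95-29v$ has its minimum near $v=11.2$, where it exceeds 1. Thus $\rho<2.07$.

### B. Coupling Rules Out an Approximation Scheme

**Theorem 4.** For every fixed $p$ and $\eta$ as in Section III, there is an $\varepsilon_0>0$ such that approximating the joint problem for boxes within $1+\varepsilon_0$ is NP-hard. The instances have equal upload times and altitudes that grow with $n$.

*Proof:* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than 1 [19]. Take a cubic graph with $\nu$ vertices, $\mu=3\nu/2$ edges, and minimum cover size $K\ge\nu/2$.

*Constants.* Put $q(v)=p(v)-e^*v\ge0$. Choose a rational $v_1\in[v^*,3v^*/2)$, and let $\lambda$ be the minimum of $q$ on $[0,2v_1/3]$. Since $v^*$ is the smallest zero of $q$, we have $\lambda>0$. For every speed $v$,

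$$q(v)\ge\lambda\Bigl(1-\frac{3v}{2v_1}\Bigr). \tag{4}$$

Choose a rational $\tau\ge4\eta/\lambda$, and put $\ell=v_1\tau$. Every GN has upload time $\tau$.

*Construction.* Checkpoints define the following legs from left to right:

- For $i=1,\dots,\nu$, *vertex leg* $i$ has horizontal length $3\ell$ and rises from $\mu+i+1$ to $\mu+i+2$.
- One *transfer leg* of length $\ell$ descends to altitude 0.
- For $j=1,\dots,\mu$, *edge leg* $j$ has length $\ell$ and rises from $j-1$ to $j$.

For each incident pair of a vertex $i$ and an edge $j$, create a box. It extends horizontally from the start of vertex leg $i$ to the end of edge leg $j$, with floor $j$ and ceiling $\mu+i$. There are $\nu+\mu+2$ checkpoints. Set

$$E_0=\eta V_0+e^*L+p(0)\tau(\nu+\mu+2)=O(\nu).$$

*From a cover to a schedule.* Cruise at $v^*$ and hover for time $\tau$ at each checkpoint. If vertex $i$ is in the cover, fly its leg at altitude $\mu+i$. This adds 2 to the vertical length and leaves time at least $3\tau$ for its three boxes. Fly edge leg $j$ at altitude $j$. This leaves time at least $\tau$ for the at most one box of edge $j$ that remains. The optimum is therefore at most $E_0+2\eta K$.

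*From a schedule to a cover.* Take a schedule of energy $E$. Let $C$ be the set of vertices $i$ such that some vertex leg $i'\ge i$ descends to $\mu+i$. Let $D$ be the set of edges $j$ such that some edge leg $j'<j$ rises to $j$. A leg that strays by $d$ accounts for at most $d$ elements of $C$ or $D$. Hence

$$V\ge V_0+2(|C|+|D|).$$

Let $G$ be the set of edges outside $D$ with no endpoint in $C$. The UAV can cover a positive horizontal distance inside a box of an edge $j\in G$ only on edge leg $j$ or on the transfer leg. The uploads from these boxes thus take time $2\tau|G|$ and cover distance at most $\ell(|G|+1)$. By (4) and $q\ge0$, their contribution to $\int q(v(t))\,dt$ is at least

$$\max\Bigl\{0,\ \lambda\tau\Bigl(2|G|-\tfrac32(|G|+1)\Bigr)\Bigr\}\ge2\eta(|G|-3).$$

Uploads from checkpoints occur at other times and require hovering. Since $\int p=e^*L+\int q$, we obtain

$$E\ge E_0+2\eta(|C|+|D|+|G|-3).$$

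Adding to $C$ one endpoint of each edge in $D\cup G$ gives a cover of size at most $(E-E_0)/(2\eta)+3$. A $(1+\varepsilon)$-approximate schedule therefore gives a cover of size $K+3+O(\varepsilon K)$. Small graphs can be solved directly, so this is NP-hard for a sufficiently small constant $\varepsilon$. □

The schedules constructed in Theorems 3 and 4 serve each GN in one session at one altitude. Both theorems therefore also hold when uploads cannot be interrupted.

## VI. The Joint Problem for Balloons

In this section, level flight and hovering are restricted to a fixed finite set $\mathcal H$ of positive altitudes with minimum $H_{\min}$. GN $g_i$ has location $l_i\in[0,L]$. Its range at altitude $h$ is a given set $I_i(h)\subseteq[0,L]$, which is either empty or a closed interval containing $l_i$.

**Definition 3.** The ranges are *$W$-balloons* if each $I_i(H_{\min})=[a_i,b_i]$ is nonempty and, for all $h\in\mathcal H$,

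$$[a_i+W,\ b_i-W]\subseteq I_i(h)\subseteq[a_i-W,\ b_i+W].$$

The channel model of [20], adopted in [1], has this property for GNs audible at $H_{\min}$. Its path loss is a logarithm of distance plus a smooth decreasing function of the elevation angle. At a large horizontal distance $r$, changing altitude within $\mathcal H$ changes the loss by $O(1/r)$. For a large enough constant $W$, moving $W$ farther away therefore adds more loss than any such change can recover. This $W$ does not depend on the path loss thresholds of the GNs.

### A. Eliminating the Speed

Let $g(u)$ be the least energy needed to fly a unit distance in time at least $u$. The function $u\,p(1/u)$ is convex and is minimized at $1/v^*$, and $g(u)$ is its value at $\max(u,1/v^*)$. Define

$$\sigma(u)=e^*+p(0)u-g(u).$$

Since $g$ is convex and $g(u)/u\to p(0)$, the function $\sigma$ is concave and nondecreasing, with $\sigma(0)=0$ and slope at most $p(0)$. Since $p$ is Lipschitz, $\sigma$ is bounded by a constant $\Lambda$.

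An *allocation* on a route consists of piecewise constant functions $u_i(x)\ge0$, giving upload time per unit distance. Each $u_i$ vanishes where the UAV is out of range and satisfies $\int u_i\le\tau_i$. Write $u=\sum_iu_i$.

If the route meets every range, the remaining uploads can be made while hovering. The least energy for this route and allocation is then

$$e^*L+p(0)\sum_i\tau_i+\Bigl(\eta V-\int_0^L\sigma(u(x))\,dx\Bigr). \tag{5}$$

Every schedule yields such a route and allocation. Call the term in parentheses their *value*. On a given route, minimizing the value is a convex program. Since every schedule uses energy at least $e^*L$, it suffices to minimize the value with additive error $O(\varepsilon L)$. Constants in $O(\cdot)$ may depend on $p,\eta,\mathcal H,W$, but not on $\varepsilon$.

Replace $\sigma$ by a concave, nondecreasing, piecewise linear minorant within $\varepsilon$ of it, which vanishes at 0 and is constant beyond some $U\ge1$. This costs at most $\varepsilon L$. We may now assume $u\le U$, and the best allocation on a given route is a linear program.

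If $L\ge n/\varepsilon$, we fly flat at $H_{\min}$ and solve that program. Restricting each $u_i$ of an optimal solution to $[a_i,b_i]$ affects a length at most $2Wn$, so the error is $O(\varepsilon L)$. From now on assume $L<n/\varepsilon$.

### B. A Structured Solution

Let $k=\lceil U/\varepsilon\rceil$ and $B_j=(2W+1)k^{3j}$. For a chosen $B\in\{B_0,\dots,B_{k-1}\}$, call $g_i$ *short* if $b_i-a_i\le B$, *long* if $b_i-a_i>k^3B$, and *medium* otherwise. Every route meets all medium and long ranges.

Divide $[0,L]$ into *blocks* of length $kB$, the last possibly shorter. From the left, group full blocks into *superblocks* of $k$ blocks each, leaving any remainder ungrouped. Assign each short GN to a block containing $l_i$. For a long GN, let $J_i$ be the union of the superblocks contained in $[a_i+W,b_i-W]$. Let $X$ consist of all range endpoints, all block boundaries, and the multiples of $\varepsilon$ in $[0,L]$.

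**Lemma 3.** For some choice of $B$, there is a solution whose value is within $O(\varepsilon L)$ of the optimum and which has these properties:

(a) Medium GNs have no allocation.

(b) The routes of consecutive blocks join at altitude $H_{\min}$. Each short GN is met in its own block and has no allocation outside it.

(c) Each block has $O(kB)$ vertical moves, all at positions in $X$.

(d) Each long GN has its allocation inside $J_i$.

*Proof:* Start from a solution within $\varepsilon L$ of the optimal value.

For (a), concavity gives $\sigma((1-\phi)u)\ge(1-\phi)\sigma(u)$ for $0\le\phi\le1$. The $k$ choices of $B$ have disjoint sets of medium GNs, so the losses from deleting their allocations sum to at most $\Lambda L$. One choice loses at most $\Lambda L/k$.

For (b), at each interior block boundary sweep through all altitudes, descend to $H_{\min}$, and sweep again before resuming the route. Give one sweep to each adjacent block. Suppose a short GN was met outside its block at altitude $h$. Then $I_i(h)$ contains a boundary of its block, so a sweep meets it. Delete its allocation outside the block, all of which lies within $2B$ of a boundary. There are at most $L/(kB)$ interior boundaries, so the total loss is $O(L/k)$.

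For (c), consider a block whose vertical energy exceeds $\Lambda$ times its length. Replace its route by the flat route at $H_{\min}$ with no allocation. This meets its short GNs and does not increase the value. The number of vertical moves in each block is now at most a constant times its length.

Shift each move left to the nearest point of $X$, and delete the allocation wherever the altitude has changed. This affects a total length $O(\varepsilon L)$. Each short GN is still met in its block, because rounding down to $X$ preserves order and preserves membership in any interval with endpoints in $X$.

For (d), let $z(A)$ be the total allocation to long GNs on a set $A$ of positions, and let $E_i=[a_i-W,b_i+W]$. We reassign as much of this load as possible, allowing $g_i$ to supply at most $\tau_i$ and only within $J_i$. By the max-flow min-cut theorem, the amount reassigned is

$$\min_S\Bigl\{\sum_{i\notin S}\tau_i+z\Bigl(\bigcup_{i\in S}J_i\Bigr)\Bigr\},$$

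where $S$ ranges over sets of long GNs and the sum is over long GNs. The original load outside $\bigcup_{i\in S}E_i$ is at most $\sum_{i\notin S}\tau_i$. The lost load is therefore at most

$$\max_S\ z\Bigl(\bigcup_{i\in S}E_i\setminus\bigcup_{i\in S}J_i\Bigr).$$

Choose a minimal subfamily of $S$ with the same union of intervals $E_i$. It covers no point three times, so it has at most $2L/(k^3B)$ members. Each member satisfies $|E_i\setminus J_i|\le4k^2B$. The lost load is thus at most $8UL/k\le8\varepsilon L$, and the value rises by at most $p(0)$ times that amount. □

### C. The Approximation Scheme

**Theorem 5.** Fix $p$, $\eta$, a finite altitude set $\mathcal H$, and $W$. The joint problem for $W$-balloons, with free order and interruptible uploads, has a PTAS.

*Proof:* Try every choice of $B$. An *option* for a block consists of a route and a load $z$. The route must obey Lemma 3(b) and (c). The load is a multiple of $\varepsilon$ in $[0,UkB]$, and must be zero for an ungrouped block.

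The value of an option is the best value on that route for the block's short GNs and one extra GN, which has upload time $z$ and is audible throughout the block. For fixed $\varepsilon$ there are polynomially many options, and each value is found by linear programming. Give each ungrouped block its best option.

For the superblocks, solve one further linear program. It chooses a convex combination of options for every block, and amounts $t_{iS}\ge0$ for each long GN $g_i$ and superblock $S\subseteq J_i$. It requires $\sum_St_{iS}\le\tau_i$, and it requires the combined load in each $S$ to be at most $\sum_it_{iS}$. It minimizes the total value.

Take the solution of Lemma 3 and round the load of each block down to a multiple of $\varepsilon$. This gives a feasible solution of the program and loses at most $p(0)\varepsilon$ per grouped block. The total value we compute is therefore within $O(\varepsilon L)$ of the optimum or lower.

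Now fix the amounts $t_{iS}$, and find an optimal vertex of the remaining program in each superblock. It has $k$ equality constraints and one load constraint, so at most $k+1$ option weights are positive. At most one block uses more than one option.

Give that block the flat route with no allocation. Its value becomes 0 and was at least $-\Lambda kB$. There are at most $L/(k^2B)$ superblocks, so the total loss is at most $\Lambda L/k$.

The chosen routes join into one route that meets every range. Each GN with $t_{iS}>0$ is audible throughout $S$ at every altitude in $\mathcal H$, so the chosen loads can be supplied. Equation (5) converts the result into a schedule of energy at most $1+O(\varepsilon)$ times the optimum. Rescaling $\varepsilon$ finishes the proof. □

## VII. Conclusion

This paper removes the fixed service order from UAV altitude and speed scheduling along a line. For boxes, altitude scheduling is strongly NP-hard and has a PTAS, which also settles the approximability of the time-window TSP on a line at unbounded speed. Adding speed makes the problem APX-hard when altitudes are unbounded, although a constant factor remains achievable. For balloons on a fixed altitude grid, with interruptible uploads, the joint problem has a PTAS.

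*Limitations:* The results are theoretical, and both schemes have large running times. FENCE relies on flat floors and ceilings. Theorem 5 treats the number of altitudes as a constant, whereas ASSUME is polynomial in that number. We have not proved that the balloon case is NP-hard.

*Future research directions:* Two questions remain open here: whether balloons admit a PTAS at continuous altitudes, and what the best ratio is for the joint problem with boxes.

## References

[1] J. Huang, F. Shan, J. Luo, R. Xiong, and W. Wu, "ASSUME: An optimal algorithm to minimize UAV energy by altitude and speed scheduling," *IEEE Trans. Mobile Comput.*, 2025, doi: 10.1109/TMC.2025.3581929.

[2] J. Gong, T.-H. Chang, C. Shen, and X. Chen, "Flight time minimization of UAV for data collection over wireless sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 9, 2018.

[3] F. Shan, J. Luo, R. Xiong, W. Wu, and J. Li, "Looking before crossing: An optimal algorithm to minimize UAV energy by speed scheduling with a practical flight energy model," in *Proc. IEEE INFOCOM*, 2020.

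[4] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995.

[5] Y. Zeng, J. Xu, and R. Zhang, "Energy minimization for wireless communication with rotary-wing UAV," *IEEE Trans. Wireless Commun.*, vol. 18, no. 4, 2019.

[6] J. Gao, S. Jia, J. S. B. Mitchell, and L. Zhao, "Approximation algorithms for time-window TSP and prize collecting TSP problems," in *Algorithmic Foundations of Robotics XII*. Springer, 2020.

[7] J. N. Tsitsiklis, "Special cases of traveling salesman and repairman problems with time windows," *Networks*, vol. 22, 1992.

[8] Y. Azar, A. Ganesh, R. Ge, and D. Panigrahi, "Online service with delay," in *Proc. ACM STOC*, 2017.

[9] M. Bienkowski, A. Kraska, and P. Schmidt, "Online service with delay on a line," in *Proc. SIROCCO*, 2018.

[10] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, k-MST, and related problems," *SIAM J. Comput.*, vol. 28, no. 4, 1999.

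[11] J. S. B. Mitchell, "Approximating maximum independent set for rectangles in the plane," in *Proc. IEEE FOCS*, 2021.

[12] W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Reddy, and A. Wiese, "A (2+ε)-approximation algorithm for maximum independent set of rectangles," arXiv:2106.00623, 2021.

[13] B. Ghaseminia and M. R. Salavatipour, "A PTAS for TSP with neighbourhoods over parallel line segments," in *Proc. SoCG*, 2025; arXiv:2504.02190.

[14] T. M. Chan, T. C. van Dijk, K. Fleszar, J. Spoerhase, and A. Wolff, "Stabbing rectangles by line segments: How decomposition reduces the shallow-cell complexity," in *Proc. ISAAC*, 2018.

[15] T. M. Chan and E. Grant, "Exact algorithms and APX-hardness results for geometric packing and covering problems," *Comput. Geom.*, vol. 47, no. 2, 2014.

[16] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

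[17] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, no. 3, 1976.

[18] R. Tamassia and I. G. Tollis, "A unified approach to visibility representations of planar graphs," *Discrete Comput. Geom.*, vol. 1, 1986.

[19] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.

[20] A. Al-Hourani, S. Kandeepan, and S. Lardner, "Optimal LAP altitude for maximum coverage," *IEEE Wireless Commun. Lett.*, vol. 3, no. 6, 2014.
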